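\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\def\R{\mathbb{R}}
\def\P{\mathbf{P}}
\def\E{\mathbf{E}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\dK}{d_{\textup{K}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\op}{\textup{op}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}

\begin{document}

\title{\Large\bf A Short Proof of Near-Parametric Bootstrap Rates\\ for Robust Max Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Lopes showed that a truncated and partially standardized max statistic can be bootstrapped at the rate $n^{-1/2+\epsilon}$, whatever the dimension, for heavy-tailed data with weakly decaying variances. Their proof is long, and it draws on several specialized results about Gaussian maxima and multivariate normal approximation. We give a short proof of the full theorem that quotes only \emph{three textbook facts}: the univariate Berry-Esseen theorem, Gaussian concentration, and Pinsker's inequality. One exponential moment bound disposes of the low-variance coordinates, for both the statistic and its bootstrap version. In the remaining coordinates, the robust estimates merely move the faces of a polyhedron. The proof also shows that the theorem holds \emph{without its bounded density assumption}.
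\end{abstract}

\section{Introduction}\label{sec:intro}

Many procedures for simultaneous inference require the quantiles of the largest coordinate of a sum of $n$ random vectors in $\R^p$. Since the work of Chernozhukov, Chetverikov, and Kato~\cite{CCK13}, it has been known that the bootstrap can estimate these quantiles when $p\gg n$, and much effort has gone into determining how accurately it does so. For light-tailed data, rates close to $n^{-1/2}$ have been obtained under variance decay~\cite{LLM20,LY22}, under non-degenerate correlations~\cite{Lopes22}, and recently for general covariance matrices~\cite{LM26}. Sharp Gaussian approximation bounds in the last setting appear in~\cite{CCKK26}.

When the data have heavy tails, it is natural to replace the sample mean with a robust alternative, such as a truncated mean~\cite{LW17}, a Hodges-Lehmann estimator~\cite{FLY23}, or a trimmed mean~\cite{Resende24}. Our subject is the proposal of Liu and Lopes~\cite{LL24}. Let $X_1,\dots,X_n\in\R^p$ be i.i.d., with coordinate-wise means $\mu_j$ and variances $\sigma_j^2$, and let $\tilde X_j$ and $\hat\sigma_j^2$ be median-of-means estimates of these parameters computed from held-out data. Write $\varphi_t(x)$ for the point of $[-t,t]$ nearest to $x$, and put $\hat t_j=\sqrt n\,\hat\sigma_j$. For a fixed $\tau\in[0,1)$, their statistic and its bootstrap version are
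\begin{equation}\label{eqn:stats}
\mathcal{M}_n=\max_{1\leq j\leq p}\sum_{i=1}^n\frac{\varphi_{\hat t_j}(X_{ij}-\mu_j)}{\hat\sigma_j^{\tau}\sqrt n},
\qquad
\mathcal{M}_n^*=\max_{1\leq j\leq p}\sum_{i=1}^n\frac{\xi_i\big(\varphi_{\hat t_j}(X_{ij}-\tilde X_j)-\bar\varphi_j\big)}{\hat\sigma_j^{\tau}\sqrt n},
\end{equation}
where $\bar\varphi_j=\frac1n\sum_{i=1}^n\varphi_{\hat t_j}(X_{ij}-\tilde X_j)$, and the multipliers $\xi_1,\dots,\xi_n$ are i.i.d.~$N(0,1)$ and independent of the data. Their main theorem bounds the Kolmogorov distance between the two laws by $cn^{-1/2+\epsilon}$ with high probability. It needs only $4+\delta$ moments and places no restriction on $p$. In particular, it is not covered by~\cite{CCKK26,LM26}, whose bounds grow with $p$.

The only earlier proof that we know of is the one in~\cite{LL24}. It passes through seven propositions and fifteen lemmas, and it imports seven background results. Among these are Bentkus' multivariate Berry-Esseen theorem~\cite{Bentkus03}, the lower-tail bound for Gaussian maxima of Lopes and Yao~\cite{LY22}, and the inequalities of Nazarov, Rosenthal, Fuk-Nagaev, and Kiefer. Much of the length comes from a chain of couplings between intermediate max statistics, and from treating the low-variance coordinates separately for $\mathcal{M}_n$ and $\mathcal{M}_n^*$.

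Here we prove the same theorem with three propositions and five short lemmas, using none of the results just named. We keep the division into a few \emph{leading} coordinates with the largest variances and the other, \emph{trailing}, coordinates. The savings come from three observations.

First, the trailing coordinates are controlled by a single exponential moment bound (Lemma~\ref{lem:mgf}). It accounts for the truncation bias and the fluctuations together, and it applies to both statistics, regardless of the value of $\tilde X_j$. It also stays bounded as $\hat\sigma_j\to0$, so no small-ball estimates for $\hat\sigma_j$ are required.

Second, it is enough to know that a maximum of standardized Gaussian variables rarely falls below the constant $1/4$. For this purpose, the maximum can be replaced with the \emph{average of the positive parts}, which concentrates far more strongly (Lemma~\ref{lem:lower}).

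Third, the leading coordinates need no coupling. With high probability nothing is truncated there, so $\tilde X_j$ cancels exactly, and $\hat\sigma_j$ affects only the position of one face of a polyhedron. The cost of moving that face is a one-dimensional Gaussian probability (Lemma~\ref{lem:reduce}).

Several ingredients are borrowed. The division of the coordinates and the whitening of the leading ones are due to Lopes, Lin, and M\"uller~\cite{LLM20}, and the comparison of Gaussian laws through Pinsker's inequality follows Spokoiny and Zhilova~\cite{SZ15}. Both devices are used in~\cite{LL24}, as is the rarity of truncation in the leading coordinates. The first half of Lemma~\ref{lem:mgf} is Catoni's argument~\cite{Catoni12}, and Lemma~\ref{lem:mom} is the usual analysis of the median of means~\cite{LuM19}. The bound for moving a face is a crude relative of the scale-free anti-concentration in~\cite{Vij26}. Lemma~\ref{lem:clt} is a weak form of Bentkus' theorem, which we prove by Lindeberg's method with the implicit smoothing of~\cite{Bolthausen82,Lopes22}. A much finer use of the univariate Berry-Esseen theorem to control boundary probabilities can be found in~\cite{AL26}.\\

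\noindent\textbf{Notation.} The Euclidean, operator, and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_{\op}$, and $\|\cdot\|_F$, and $\|U\|_{L^q}=(\E|U|^q)^{1/q}$. The letter $c$ stands for a positive constant that is free of $n$ and $p$ and may change between appearances. We write $a_n\lesssim b_n$ if $a_n\leq cb_n$ for large $n$, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The standard normal distribution function is $\Phi$, and $\gamma_r$ is the standard Gaussian measure on $\R^r$.

\section{Method}\label{sec:method}

To complete the definitions in~\eqref{eqn:stats}, we recall the hold-out estimates of~\cite{LL24}. Additional observations $X_{n+1},\dots,X_{n+m_n}$ are divided into consecutive blocks $\mathcal{B}_1,\dots,\mathcal{B}_{b_n}$ of a common even length $\ell_n=m_n/b_n$. Block $l$ supplies the unbiased estimates
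\begin{equation*}
\bar X_j(l)=\frac{1}{\ell_n}\sum_{i\in\mathcal{B}_l}X_{ij}
\qquad\text{and}\qquad
\bar\sigma_j^2(l)=\frac{2}{\ell_n}\sum_{\substack{i,i'\in\mathcal{B}_l\\ i'-i=\ell_n/2}}\frac{(X_{ij}-X_{i'j})^2}{2},
\end{equation*}
whose medians over $l=1,\dots,b_n$ are $\tilde X_j$ and $\hat\sigma_j^2$. When $b_n$ is even, any point between the two middle values may serve as the median. If $\hat\sigma_j=0$, we take the $j$th sums in~\eqref{eqn:stats} to be 0.

\section{Theory}\label{sec:theory}

As in~\cite{LL24}, the dimension $p$ and the law of $X_1$ may change with $n$. Order the coordinates by variance, breaking ties in any fixed way, so that the variances are $\sigma_{(1)}^2\geq\cdots\geq\sigma_{(p)}^2>0$. Let $R(d)$ be the correlation matrix of the first $d$ coordinates in this order. The hypotheses below are those of~\cite{LL24}.

\begin{assume}\label{A}
The vectors $X_1,\dots,X_{n+m_n}$ are i.i.d., and for some $C\geq1$, $\beta>0$, and $\delta\geq\epsilon>0$, all fixed with respect to $n$, they have the following properties.
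\begin{enumerate}[label=(\roman*)]
\item\label{A:mom} $\|\langle v,X_1-\E(X_1)\rangle\|_{L^{4+\delta}}\leq C\|\langle v,X_1-\E(X_1)\rangle\|_{L^2}$ for every $v\in\R^p$.
\item\label{A:den} Each $X_{1j}/\sigma_j$ has a Lebesgue density bounded by $C$.
\item\label{A:var} $C^{-1}j^{-2\beta}\leq\sigma_{(j)}^2/\sigma_{(1)}^2\leq Cj^{-2\beta}$ for every $j\leq p$.
\item\label{A:cor} $\|R(l_n)\|_F^2\leq Cl_n^{2-1/C}$, where $l_n=\big\lceil n^{\frac{\epsilon}{24(\beta\vee1)}}\wedge p\big\rceil$.
\end{enumerate}
\end{assume}

The first assertion of the next result is Theorem~1 of~\cite{LL24}. We write $\P(\cdot|X)$ for probability given all $n+m_n$ observations.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{A} hold, let $\tau\in[0,1)$ be fixed, and let $m_n\asymp n$ and $b_n\asymp\log(n)$. Then, for some constant $c>0$ free of $n$,
\begin{equation*}
\P\bigg(\sup_{s\in\R}\Big|\P(\mathcal{M}_n\leq s)-\P(\mathcal{M}_n^*\leq s|X)\Big|\leq c\,n^{-\frac12+\epsilon}\bigg)\ \geq\ 1-c\,n^{-\delta/4}.
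\end{equation*}
The same conclusion holds if condition~\ref{A:den} is omitted.
\end{theorem}

\noindent\textbf{Remarks.} Condition~\ref{A:den} makes every $\hat\sigma_j$ positive almost surely, so the convention at the end of Section~\ref{sec:method} matters only in its absence. The proof never uses this condition, and hence it covers discrete data. Condition~\ref{A:cor} is used once, to bound $\|R(l_n)\|_{\op}$.

The complete proof is in the appendices. Appendix~\ref{app:prelim} sets up notation, and Appendix~\ref{app:main} deduces the theorem from three propositions, which are proved in Appendices~\ref{app:local}-\ref{app:boot}. Appendix~\ref{app:mom} treats the hold-out estimates, and Appendix~\ref{app:back} states the three quoted facts.

\appendix

\section{Preliminaries}\label{app:prelim}

\noindent\textbf{Conventions.} The hypotheses of Theorem~\ref{thm:main}, apart from~\ref{A:den}, are in force from now on. Since a Kolmogorov distance is at most 1, we may suppose that $\epsilon<1/2$ and that $n$ exceeds any fixed constant. We shift the data so that $\E(X_1)=0$, and relabel the coordinates so that $\sigma_j=\sigma_{(j)}$. A sequence is called \emph{negligible} if it is $\mathcal{O}(n^{-a})$ for every fixed $a>0$. We write $\L(U)$ for the law of $U$, $\dK$ for the Kolmogorov distance, and $X'$ for the hold-out data.\\

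\noindent\textbf{Leading and trailing coordinates.} The number of leading coordinates is
\begin{equation}\label{eqn:k}
k=l_n^2\wedge p\ \leq\ 4n^{\epsilon/12}.
\end{equation}
Put $\varphi=\varphi_1$, so that $\varphi_t(x)=t\varphi(x/t)$, and define
\begin{equation*}
S_j=\sum_{i=1}^n\varphi\Big(\frac{X_{ij}}{\hat t_j}\Big),\qquad
S_j^*=\sum_{i=1}^n\xi_i\bigg(\varphi\Big(\frac{X_{ij}-\tilde X_j}{\hat t_j}\Big)-\frac{\bar\varphi_j}{\hat t_j}\bigg),
\end{equation*}
with $S_j=S_j^*=0$ if $\hat\sigma_j=0$. Then $\mathcal{M}_n=M\vee T$ and $\mathcal{M}_n^*=M^*\vee T^*$, where
\begin{equation*}
M=\max_{j\leq k}\hat\sigma_j^{1-\tau}S_j,\qquad T=\max_{k<j\leq p}\hat\sigma_j^{1-\tau}S_j,
\end{equation*}
and $M^*,T^*$ are formed from the $S_j^*$ in the same way. (An empty maximum is $-\infty$.) Both statistics will be compared with
\begin{equation*}
\tilde M=\max_{j\leq k}\sigma_j^{1-\tau}G_j,\qquad G\sim N(0,R(k)).
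\end{equation*}

\noindent\textbf{The hold-out event.} Let $\theta=\frac{\epsilon}{2}\wedge\frac{\beta(1-\tau)}{12}$, which lies in $(0,\frac14)$, and let $\eta_j=n^{-1/2}(nj)^{\theta}$. All that we need from the hold-out data is the event
\begin{equation*}
\cH=\Big\{\,|\tilde X_j|/\sigma_j\leq\eta_j\ \text{ and }\ |\hat\sigma_j^2/\sigma_j^2-1|\leq\eta_j\ \text{ for all }j\leq p\,\Big\}.
\end{equation*}
Lemma~\ref{lem:mom} shows that $\P(\cH^c)$ is negligible.\\

\noindent\textbf{Whitening.} Let $r\leq k$ be the rank of $R(k)$, and write $R(k)=AA^{\top}$ with $A\in\R^{k\times r}$. The rows $a_1,\dots,a_k$ of $A$ are unit vectors. The vector $(X_{ij}/\sigma_j)_{j\leq k}$ lies in the range of $A$ almost surely, so multiplying it by $(A^{\top}A)^{-1}A^{\top}$ gives a vector $V_i\in\R^r$ with
\begin{equation*}
X_{ij}=\sigma_j\langle a_j,V_i\rangle\quad\text{for all } j\leq k.
\end{equation*}
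The $V_i$ are i.i.d.~and centered, with covariance $I_r$. Condition~\ref{A:mom} gives $\|\langle u,V_1\rangle\|_{L^{4+\delta}}\leq C$ for every unit vector $u$. By the inequalities of Minkowski and Markov, for all $t>0$,
\begin{equation}\label{eqn:Vtail}
\big\|\,\|V_1\|_2^2\,\big\|_{L^{2+\delta/2}}\leq C^2k
\qquad\text{and}\qquad
\P\Big(\max_{i\leq n}\|V_i\|_2^2>t\Big)\leq n\Big(\frac{C^2k}{t}\Big)^{2+\delta/2}.
\end{equation}
Finally, let $\bar V=\frac1n\sum_{i=1}^nV_i$, and for $x\in\R^k$, define
\begin{equation*}
W=\sqrt n\,\bar V,\qquad W^*=\frac{1}{\sqrt n}\sum_{i=1}^n\xi_i(V_i-\bar V),\qquad \cC(x)=\bigcap_{j\leq k}\big\{v\in\R^r:\langle a_j,v\rangle\leq x_j\big\}.
\end{equation*}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $k=p$, then $\mathcal{M}_n=M$ and $\mathcal{M}_n^*=M^*$, and the theorem follows from Propositions~\ref{prop:gauss} and~\ref{prop:boot} and the triangle inequality. Suppose that $k<p$, and let $s_n=\frac14\sigma_{l_n}^{1-\tau}$. The variables $\mathcal{M}_n$ and $M$ agree unless $M\leq s_n$ or $T>s_n$. Comparing $\P(M\leq s_n)$ with $\P(\tilde M\leq s_n)$, and then repeating the argument conditionally on $X$, we obtain
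\begin{align*}
\dK(\L(\mathcal{M}_n),\L(\tilde M))&\leq 2\dK(\L(M),\L(\tilde M))+\P(\tilde M\leq s_n)+\P(T>s_n),\\
\dK(\L(\mathcal{M}_n^*|X),\L(\tilde M))&\leq 2\dK(\L(M^*|X),\L(\tilde M))+\P(\tilde M\leq s_n)+\P(T^*>s_n|X).
\end{align*}
By Propositions~\ref{prop:gauss} and~\ref{prop:boot}, the two distances on the right are at most $cn^{-1/2+\epsilon}$ with probability at least $1-cn^{-\delta/4}$. By Proposition~\ref{prop:local}, the terms $\P(\tilde M\leq s_n)$ and $\P(T>s_n)$ are negligible. Markov's inequality gives $\P(T^*>s_n|X)\leq 1/n$ outside an event of probability at most $n\P(T^*>s_n)$, which is negligible by the same proposition. Adding the two lines proves the theorem.\qed

\section{Localization}\label{app:local}

\begin{proposition}\label{prop:local}
If $k<p$ and $s_n=\frac14\sigma_{l_n}^{1-\tau}$, then $\P(\tilde M\leq s_n)$, $\P(T>s_n)$, and $\P(T^*>s_n)$ are negligible.
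\end{proposition}

\begin{proof}
Since $k<p$, we have $k=l_n^2$, and $l_n$ is at least a fixed positive power of $n$. The event $\tilde M\leq s_n$ forces $\max_{j\leq l_n}G_j\leq\frac14$, and condition~\ref{A:cor} gives $\|R(l_n)\|_{\op}\leq\|R(l_n)\|_F\leq \sqrt C\,l_n^{1-1/(2C)}$. So Lemma~\ref{lem:lower} yields $\P(\tilde M\leq s_n)\leq\exp(-l_n^{1/(2C)}/c)$, which is negligible.

Next, condition on hold-out data for which $\cH$ occurs, and let $j>k$. We may assume $\hat\sigma_j>0$, since otherwise the $j$th coordinate contributes $0<s_n$. We claim that
\begin{equation}\label{eqn:two}
\frac{s_n}{\hat\sigma_j^{1-\tau}}\geq\frac{j^{5\theta}}{8C}
\qquad\text{and}\qquad
n\wedge\frac{2\sigma_j^2}{\hat\sigma_j^2}\leq16j^{4\theta}.
\end{equation}
For the first bound, note that $\hat\sigma_j^{1-\tau}\leq(1+\eta_j)\sigma_j^{1-\tau}\leq2j^{\theta}\sigma_j^{1-\tau}$, while condition~\ref{A:var} and $l_n\leq\sqrt j$ give
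\begin{equation*}
(\sigma_{l_n}/\sigma_j)^{1-\tau}\ \geq\ C^{-1}(j/l_n)^{\beta(1-\tau)}\ \geq\ C^{-1}j^{6\theta}.
\end{equation*}
For the second, if $\eta_j\leq\frac12$, then $2\sigma_j^2/\hat\sigma_j^2\leq4$. If $\eta_j>\frac12$, then $n^{1/4}\leq n^{1/2-\theta}<2j^{\theta}$, so $n\leq16j^{4\theta}$.

Apply Lemma~\ref{lem:mgf} with $Y_i=X_{ij}/\hat t_j$ and $a=\tilde X_j/\hat t_j$, so that $v=\sigma_j^2/\hat\sigma_j^2$. By Markov's inequality and~\eqref{eqn:two},
\begin{equation*}
\P\big(\hat\sigma_j^{1-\tau}S_j>s_n\,\big|\,X'\big)\ \leq\ \exp\Big(16j^{4\theta}-\frac{j^{5\theta}}{8C}\Big)\ \leq\ \exp(-j^{4\theta})
\end{equation*}
for all $j>k$ once $n$ is large, and the same bound holds for $S_j^*$. Hence $\P(T>s_n)$ and $\P(T^*>s_n)$ are at most $\P(\cH^c)+\sum_{j>l_n^2}\exp(-j^{4\theta})$, which is negligible.
\end{proof}

\begin{lemma}\label{lem:lower}
If $R$ is a $d\times d$ correlation matrix and $G\sim N(0,R)$, then
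\begin{equation*}
\P\Big(\max_{j\leq d}G_j\leq\tfrac14\Big)\ \leq\ \exp\Big(-\frac{d}{100\|R\|_{\op}}\Big).
\end{equation*}
\end{lemma}

\begin{proof}
Write $G=R^{1/2}Z$ with $Z\sim N(0,I_d)$, and let $f(Z)=\frac1d\sum_{j\leq d}(G_j\vee0)$. By the Cauchy-Schwarz inequality, $f$ is Lipschitz with constant $(\|R\|_{\op}/d)^{1/2}$. Its mean is $(2\pi)^{-1/2}$, whereas $f(Z)\leq\frac14$ on the event in question. Now use Gaussian concentration (Lemma~\ref{lem:conc}) and $\frac12((2\pi)^{-1/2}-\frac14)^2>\frac{1}{100}$.
\end{proof}

\begin{lemma}\label{lem:mgf}
Let $Y_1,\dots,Y_n$ be centered i.i.d.~random variables, independent of $\xi_1,\dots,\xi_n$, and let $v=n\E(Y_1^2)$. For any $a\in\R$, the sums
\begin{equation*}
S=\sum_{i=1}^n\varphi(Y_i)\qquad\text{and}\qquad S^*=\sum_{i=1}^n\xi_i\Big(\varphi(Y_i-a)-\frac1n\sum_{i'=1}^n\varphi(Y_{i'}-a)\Big)
\end{equation*}
satisfy $\E(e^S)\vee\E(e^{S^*})\leq\exp(n\wedge2v)$.
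\end{lemma}

\begin{proof}
We have $e^{\varphi(y)}\leq1+y+y^2$ for all $y\in\R$. This is standard for $|y|\leq1$, and the right side is at least $3>e$ for $y>1$ and at least $1>e^{-1}$ for $y<-1$. Thus $\E(e^S)\leq(1+v/n)^n\leq e^v$. Also, $S\leq n$.

Given $Y_1,\dots,Y_n$, the sum $S^*$ is centered Gaussian with variance
\begin{equation*}
w=\min_{z\in\R}\sum_{i=1}^n(\varphi(Y_i-a)-z)^2,
\end{equation*}
so $\E(e^{S^*})=\E(e^{w/2})$. The choice $z=0$ shows that $w\leq n$. Because $\varphi$ is 1-Lipschitz and $|\varphi|\leq1$, the choice $z=\varphi(-a)$ shows that $w\leq\sum_i(Y_i^2\wedge4)$. By convexity, $e^{x/2}\leq1+2x$ on $[0,4]$, and therefore $\E(e^{w/2})\leq(1+2v/n)^n\leq e^{2v}$.
\end{proof}

\section{Gaussian approximation}\label{app:gauss}

Let $\cE=\{\max_{i\leq n}\|V_i\|_2^2\leq n/4\}$. Since $4C^2k\leq n^{1/4}$ for large $n$, the bound~\eqref{eqn:Vtail} gives
\begin{equation}\label{eqn:E}
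\P(\cE^c)\ \leq\ n^{1-\frac34(2+\delta/2)}\ \leq\ n^{-1/2-\delta/4}.
\end{equation}
For $s\in\R$, let $\hat\cC_s$ be the polyhedron $\cC(x)$ with $x_j=s\hat\sigma_j^{\tau}/\sigma_j$. It depends only on $X'$.

\begin{proposition}\label{prop:gauss}
We have $\dK(\L(M),\L(\tilde M))\lesssim n^{-1/2+\epsilon}$.
\end{proposition}

\begin{proof}
The vector $W$ and the event $\cE$ are independent of $X'$. So on $\cH$, Lemmas~\ref{lem:reduce} and~\ref{lem:clt} give, for every $s$,
\begin{equation*}
\big|\P(M\leq s|X')-\P(\tilde M\leq s)\big|\ \leq\ \P(\cE^c)+\frac{ck^3\log(n)}{\sqrt n}+cn^{-1/2+\epsilon}.
\end{equation*}
The right side is $\mathcal{O}(n^{-1/2+\epsilon})$ by~\eqref{eqn:k} and~\eqref{eqn:E}. Averaging over $X'$ adds at most $\P(\cH^c)$.
\end{proof}

\begin{lemma}\label{lem:reduce}
On $\cH\cap\cE$, for every $s\in\R$,
\begin{equation*}
M\leq s\iff W\in\hat\cC_s,\qquad\text{and}\qquad M^*\leq s\iff W^*\in\hat\cC_s.
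\end{equation*}
On $\cH$, we also have $\sup_{s\in\R}|\gamma_r(\hat\cC_s)-\P(\tilde M\leq s)|\leq cn^{-1/2+\epsilon}$.
\end{lemma}

\begin{proof}
By~\eqref{eqn:k}, we have $k\eta_k\leq k^2n^{-1/2+\epsilon/2}\lesssim n^{-1/2+\epsilon}$. In particular, $\eta_j\leq\eta_k\leq\frac12$ for $j\leq k$. Hence on $\cH\cap\cE$, for all $i\leq n$ and $j\leq k$,
\begin{equation*}
|X_{ij}|+|\tilde X_j|\ \leq\ \sigma_j(\sqrt n+1)/2\ \leq\ \sigma_j\sqrt{n/2}\ \leq\ \hat t_j.
\end{equation*}
Nothing is truncated in $S_j$ or $S_j^*$, and the centering in $S_j^*$ removes $\tilde X_j$. That is, $\hat\sigma_jS_j=\sigma_j\langle a_j,W\rangle$ and $\hat\sigma_jS_j^*=\sigma_j\langle a_j,W^*\rangle$, which proves the two equivalences.

Next, $\P(\tilde M\leq s)=\gamma_r(\cC(x'))$ with $x_j'=s\sigma_j^{\tau}/\sigma_j$. The symmetric difference of $\hat\cC_s$ and $\cC(x')$ is covered by $k$ slabs, one for each pair of parallel faces. For every $y\in\R$, the function $u\mapsto\Phi(ye^u)$ is 1-Lipschitz, because $\sup_z|z|\Phi'(z)\leq1$. So on $\cH$, the total measure of the slabs is at most
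\begin{equation*}
\sum_{j\leq k}\big|\Phi\big(x_j'(\hat\sigma_j/\sigma_j)^{\tau}\big)-\Phi(x_j')\big|\ \leq\ \sum_{j\leq k}\tfrac12\big|\log(\hat\sigma_j^2/\sigma_j^2)\big|\ \leq\ k\eta_k.\qedhere
\end{equation*}
\end{proof}

The next lemma is immediate from Bentkus' theorem~\cite{Bentkus03}, which is what~\cite{LL24} quotes at this stage. We can afford to lose powers of $k$, and this makes a direct proof short.

\begin{lemma}\label{lem:clt}
We have $\sup_{x\in\R^k}|\P(W\in\cC(x))-\gamma_r(\cC(x))|\lesssim k^3\log(n)/\sqrt n$.
\end{lemma}

\begin{proof}
Let $g$ be the indicator of $\cC(x)$, and let $Z,Z_1,\dots,Z_n$ be i.i.d.~$N(0,I_r)$ vectors independent of the data. Put $U_i=n^{-1/2}(V_1+\cdots+V_{i-1})$, $h_i=\sqrt{1-i/n}$, and $g_i(y)=\E g(y+h_iZ)$. Exchanging the summands one at a time gives
\begin{equation*}
\E g(W)-\E g(Z)=\sum_{i=1}^n\Delta_i,\qquad\Delta_i=\E g_i\big(U_i+n^{-1/2}V_i\big)-\E g_i\big(U_i+n^{-1/2}Z_i\big).
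\end{equation*}
We claim that for all fixed $y,z\in\R^r$,
\begin{equation}\label{eqn:cross}
\E|g(U_i+y+z)-g(U_i+y)|\ \leq\ ck\big(\|z\|_2+h_i+n^{-1/2}\big).
\end{equation}
This is trivial if $h_i\geq\frac12$. Otherwise $U_i$ has at least $n/2$ summands. The two values of $g$ can differ only if, for some $j\leq k$, the variable $\langle a_j,U_i\rangle$ falls in a non-random interval of length $|\langle a_j,z\rangle|\leq\|z\|_2$. Since $\E|\langle a_j,V_1\rangle|^3\leq C^3$, the univariate Berry-Esseen theorem (Lemma~\ref{lem:BE}) bounds each of these $k$ probabilities by $c(\|z\|_2+n^{-1/2})$. This proves~\eqref{eqn:cross}.

For $i=n$, we have $g_n=g$. Conditioning on $(V_n,Z_n)$ and using~\eqref{eqn:cross} gives $|\Delta_n|\leq ck^{3/2}/\sqrt n$. For $i<n$, we have $h_i\geq n^{-1/2}$, and $g_i$ is smooth with bounded derivatives. Differentiating the Gaussian density three times in a direction $v$ yields
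\begin{equation*}
\partial_v^3g_i(y)=h_i^{-3}\,\E\big[\big(g(y+h_iZ)-g(y)\big)H_v\big],\qquad H_v=\langle v,Z\rangle^3-3\|v\|_2^2\langle v,Z\rangle,
\end{equation*}
where $g(y)$ may be subtracted because $\E(H_v)=0$. We apply~\eqref{eqn:cross} conditionally on $Z$, and then the Cauchy-Schwarz inequality with $\E(H_v^2)=6\|v\|_2^6$. For all fixed $y$ and $v$, this gives
\begin{equation*}
\E|\partial_v^3g_i(U_i+y)|\ \leq\ ckh_i^{-2}\,\E\big[(\|Z\|_2+1)|H_v|\big]\ \leq\ ck^{3/2}h_i^{-2}\|v\|_2^3.
\end{equation*}
Now expand both terms of $\Delta_i$ to second order around $U_i$, with the remainder in integral form. The vectors $V_i$ and $Z_i$ are independent of $U_i$ and share their first two moments, so only the remainders survive. By the last display and~\eqref{eqn:Vtail},
\begin{equation*}
|\Delta_i|\ \leq\ \frac{ck^{3/2}}{h_i^2n^{3/2}}\big(\E\|V_1\|_2^3+\E\|Z\|_2^3\big)\ \leq\ \frac{ck^3}{\sqrt n\,(n-i)}.
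\end{equation*}
Summing over $i$ finishes the proof.
\end{proof}

\section{Bootstrap approximation}\label{app:boot}

\begin{proposition}\label{prop:boot}
With probability at least $1-cn^{-\delta/4}$, we have $\dK(\L(M^*|X),\L(\tilde M))\leq cn^{-1/2+\epsilon}$.
\end{proposition}

\begin{proof}
Given $X$, the vector $W^*$ is $N(0,\hat\Sigma)$ with $\hat\Sigma=\frac1n\sum_{i=1}^nV_iV_i^{\top}-\bar V\bar V^{\top}$. We first show that $\hat\Sigma$ is close to $I_r$. Let $t=k\sqrt n$ and $\mathcal{F}=\{\max_{i\leq n}\|V_i\|_2^2\leq t\}$, so that $\P(\mathcal{F}^c)\leq cn^{-\delta/4}$ by~\eqref{eqn:Vtail}.

Let $Y_i$ be the entry in a fixed position of either $V_i/t$ or $(V_iV_i^{\top}-I_r)/t$. These variables are i.i.d.~and centered, with $n\E(Y_1^2)\leq nC^4/t^2\leq C^4$. On $\mathcal{F}$ they lie in $[-1,1]$, where $\varphi$ is the identity. So Lemma~\ref{lem:mgf}, applied to $Y_i$ and to $-Y_i$, gives
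\begin{equation*}
\P\bigg(\mathcal{F}\cap\Big\{\Big|\sum_{i=1}^nY_i\Big|>\log^2(n)\Big\}\bigg)\ \leq\ 2\exp\big(2C^4-\log^2(n)\big).
\end{equation*}
This remains negligible after a union bound over the $r+r^2$ positions. Thus, with probability at least $1-cn^{-\delta/4}$, every entry of $\bar V$ and of $\frac1n\sum_iV_iV_i^{\top}-I_r$ has absolute value at most $k\log^2(n)/\sqrt n\leq1$, and consequently
\begin{equation}\label{eqn:cov}
\|\hat\Sigma-I_r\|_F\ \leq\ \frac{2k^2\log^2(n)}{\sqrt n}\ \leq\ n^{-1/2+\epsilon}\ \leq\ \frac12.
\end{equation}

When~\eqref{eqn:cov} holds, the eigenvalues $\lambda_1,\dots,\lambda_r$ of $\hat\Sigma$ are at least $\frac12$. The Kullback-Leibler divergence of $N(0,\hat\Sigma)$ from $\gamma_r$ equals $\frac12\sum_{j}(\lambda_j-1-\log\lambda_j)$. This is at most $\frac12\|\hat\Sigma-I_r\|_F^2$, since $\lambda-1-\log\lambda\leq(\lambda-1)^2$ for $\lambda\geq\frac12$. Pinsker's inequality (Lemma~\ref{lem:pinsker}) then gives
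\begin{equation*}
\sup_{s\in\R}\big|\P(W^*\in\hat\cC_s|X)-\gamma_r(\hat\cC_s)\big|\ \leq\ n^{-1/2+\epsilon}.
\end{equation*}
The event $\cH\cap\cE$ is determined by $X$, and it has probability at least $1-cn^{-\delta/4}$ by~\eqref{eqn:E} and Lemma~\ref{lem:mom}. On this event, Lemma~\ref{lem:reduce} turns the last display into the stated bound.
\end{proof}

\section{A result on median-of-means estimators}\label{app:mom}

\begin{lemma}\label{lem:mom}
The probability $\P(\cH^c)$ is negligible.
\end{lemma}

\begin{proof}
Each of $\bar X_j(l)/\sigma_j$ and $\bar\sigma_j^2(l)/\sigma_j^2-1$ is an average of at least $\ell_n/2$ centered i.i.d.~terms, whose variance is at most $4C^4$ by condition~\ref{A:mom}. By Chebyshev's inequality, such an average exceeds $\eta_j$ in absolute value with probability at most
\begin{equation*}
\frac{c}{\ell_n\eta_j^2}\ \leq\ \frac{c\log(n)}{(nj)^{2\theta}}\ \leq\ \frac{1}{4(nj)^{\theta}},
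\end{equation*}
for all $j$ once $n$ is large. A median lies outside $[-\eta_j,\eta_j]$ only if at least half of the $b_n$ independent block values do. There are at most $2^{b_n}$ sets of blocks, so this has probability at most $2^{b_n}(4(nj)^{\theta})^{-b_n/2}=(nj)^{-\theta b_n/2}$. Therefore $\P(\cH^c)\leq2\sum_{j\geq1}(nj)^{-\theta b_n/2}$, which is negligible because $b_n\to\infty$.
\end{proof}

\section{Background results}\label{app:back}

\begin{lemma}[Berry-Esseen theorem {\cite[Section XVI.5]{Feller71}}]\label{lem:BE}
If $Y_1,\dots,Y_m$ are i.i.d.~real random variables with mean 0 and variance 1, then
\begin{equation*}
\sup_{s\in\R}\Big|\P\Big(\frac{1}{\sqrt m}\sum_{i=1}^mY_i\leq s\Big)-\Phi(s)\Big|\ \leq\ \frac{3\,\E|Y_1|^3}{\sqrt m}.
\end{equation*}
\end{lemma}

\begin{lemma}[Gaussian concentration {\cite[Theorem 5.6]{BLM13}}]\label{lem:conc}
If $Z\sim N(0,I_d)$ and $f:\R^d\to\R$ is $L$-Lipschitz, then $\P(f(Z)\leq\E f(Z)-t)\leq e^{-t^2/(2L^2)}$ for all $t>0$.
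\end{lemma}

\begin{lemma}[Pinsker's inequality {\cite[Theorem 4.19]{BLM13}}]\label{lem:pinsker}
If $P$ and $Q$ are probability measures with $P\ll Q$, then $|P(B)-Q(B)|^2\leq\frac12\int\log(dP/dQ)\,dP$ for every measurable set $B$.
\end{lemma}

\end{document}
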